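# Tight Generalization Bounds for Gradient Methods with Arbitrary Noise and Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a nonconvex, nonsmooth loss provably generalizes when its updates receive Gaussian noise or are suitably rounded. The two known rates are very different, and it has been unclear which property of the perturbation matters. We answer this question for perturbations that act on each coordinate separately. To each such rule we attach an explicit number $\mathcal C$, a weighted Hellinger distance between two of its output distributions. We prove that the worst-case generalization error after $T$ steps on $n$ samples is of order $\sqrt{T\mathcal C/n}$.

For every monotone rule that rounds to a neighbouring grid point, this holds up to universal constants, for the last iterate, in every dimension $d\ge n$. For general piecewise Lipschitz rules, discrete or continuous, it holds up to logarithms if the loss may change over time and the output may depend on the trajectory.

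Let $\kappa$ bound the step length in grid units. In the range between $n^{-1/2}$ and $1$, the error is $\Theta(\kappa\sqrt{T/n})$ for round-to-nearest and $\Theta(\sqrt{\kappa T}\,d^{1/4}n^{-3/4})$ for stochastic rounding. A third rounding rule has error $\Theta(\kappa\sqrt T/n)$, the rate of Langevin dynamics. This settles a question of Luo et al. (2022). We also determine, up to logarithms, when cyclic minibatch SGD starts to overfit.

## 1 Introduction

A learning algorithm receives $n$ independent samples $S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$ and returns a parameter $w\in\mathbb R^d$. Given a risk $\mathcal R(w,z)\in[0,1]$, write $\mathcal R(w,S)$ for its sample average and $\mathcal R(w,\mathcal D)$ for its population mean. The generalization error is $\mathrm{err}_{\rm gen}=\mathcal R(w,\mathcal D)-\mathcal R(w,S)$.

Suppose that the training loss $f$ is only known to satisfy $\|\nabla f(w,z)\|\le L$. A single exact gradient can then encode the whole sample, so any guarantee must come from noise or limited precision in the updates. We study all updates of the form

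$$
X_t=\frac{\gamma}{\varepsilon}\nabla f(W_{t-1},S_{B_t}),\qquad Y_{t,j}\sim K_{X_{t,j}}\ \text{ independently for } j\in[d],\qquad W_t=W_{t-1}-\varepsilon Y_t. \tag{1}
$$

Here $\gamma$ is the learning rate, $\varepsilon$ is the precision or noise level, and $B_t$ is a batch of size $b$. The *rule* $K=(K_x)_{x\in\mathbb R}$ is a Markov kernel on $\mathbb R$. The choice $K_x=\mathcal N(x,1)$ gives gradient Langevin dynamics (GLD), and integer-valued rules give training in finite precision. Throughout, $\kappa=\gamma L/\varepsilon$.

Our goal is to determine the generalization error of (1) as a function of $K$.

### 1.1 Prior work

**Continuous noise.** The nonconvex stability bound of Hardt et al. (2016) needs smoothness and rapidly decaying step sizes. With Gaussian noise, Mou et al. (2018) obtained the rate $\kappa\sqrt T/n$ for GLD. Negrea et al. (2019) and Li et al. (2020) replaced $L$ by quantities measured along the trajectory. Pensia et al. (2018), Banerjee et al. (2022) and Wang et al. (2023) gave upper bounds for further noisy algorithms. Li et al. (2020) raised the problem of discrete noise.

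**Finite precision.** Luo et al. (2022) introduced Floored Gradient Descent (FGD). It computes the gradient on a fixed subset $S_J$ exactly and rounds only the difference from the full gradient. The complexity term in their PAC-Bayesian bound for FGD is at most of order $T\kappa^2\ln(dT)/n$. For GLD it is $T\kappa^2/n^2$, because GLD does not depend on $J$ and so the gradient difference concentrates.

They asked whether one can round the full gradient instead, ideally to the nearest grid point, and so gain from concentration in finite precision too.

### 1.2 Our contributions

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We define the *leakage* of the rule at batch size $b$ by

$$
\mathcal C_b=\sup_{|x|,|y|\le\kappa}N_b(x,y)\,H^2(K_x,K_y),\qquad N_b(x,y)=\left(\frac1d+\frac{x^2+b(x-y)^2}{\kappa^2}\right)^{-1}. \tag{2}
$$

This is an optimization over two real numbers. We show that it governs the generalization error.

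**Rounded GD.** Consider any monotone rule that rounds to one of the two neighbouring integers (Definition 3.1). If $b=n$, $d\ge n\ge2$, $\kappa\ge8$ and $T\mathcal C_n\ge1$, then

$$
\sup_{\mathcal D,f,\mathcal R}\ \mathbb E\,\mathrm{err}_{\rm gen}(W_T)\ \asymp\ \min\Big\{1,\sqrt{T\mathcal C_n/n}\Big\}
$$

(Corollary 5.3). The constants do not depend on the rule. The upper bound has a high-probability form with complexity term $T\mathcal C_n/n$.

**General noise.** For every piecewise Lipschitz rule, the same rate holds up to logarithmic factors (Theorems 6.1 and 6.2). In this generality, the lower bound uses time-dependent linear losses and an output computed from the whole trajectory.

**SGD.** The upper bounds hold for every batch schedule, with $\mathcal C_b$ in place of $\mathcal C_n$. With cyclic batches, overfitting becomes possible after $n/\min\{b,\mathcal C_b\}$ steps, up to logarithms (Theorem 7.1). For deterministic rules with at least logarithmic leakage, drawing the batches at random does not delay it.

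Table 1 evaluates (2). In the table, $u$ is the fractional part of $|x|$, and "up" means away from zero.

| Rule | Order of $\mathcal C_b$ | $\sqrt{T\mathcal C_n/n}$ |
|---|---|---|
| Sign | $d$ | $\sqrt{Td/n}$ |
| Floor; round-to-nearest | $\kappa^2$ | $\kappa\sqrt{T/n}$ |
| Stochastic rounding with $r$ random bits, $4^r\kappa^2\le d$ | $2^r\kappa^2$ | $\kappa\sqrt{2^rT/n}$ |
| Stochastic rounding (up with probability $u$); uniform noise | $\kappa\sqrt{d/b}$ | $\sqrt{\kappa T}\,d^{1/4}n^{-3/4}$ |
| Sine rounding (up with probability $\sin^2\frac{\pi u}{2}$); triangular dither | $\kappa^2/b$ | $\kappa\sqrt T/n$ |
| Gaussian, Laplace or Cauchy noise | $\kappa^2/b$ | $\kappa\sqrt T/n$ |

*Table 1: Leakage for $8\le\kappa\le\sqrt d$. The calculations are in Appendix A.*

Four consequences stand out.

1. The question of Luo et al. has a negative answer for round-to-nearest. In the worst case, no deterministic rule gains from concentration.
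2. It has a positive answer for sine rounding. This rule uses no subset $J$, keeps zero coordinates at zero, and attains the GLD rate in every dimension. Triangular dither attains the same rate and is unbiased.
3. Standard stochastic rounding overfits after $n^{3/2}/(\kappa\sqrt d)$ steps. Total variation stability certifies only $n/(\kappa\sqrt d)$ steps. When $d\gg n\kappa^2$, stochastic rounding is *worse* than deterministic rounding.
4. Up to a constant, Gaussian noise has the least leakage among all rules with mean squared error at most $1$.

**Why this quantity?** Suppose that a loss holds $N$ gradient coordinates near the value $x$, and that sampling fluctuations move each of them by about $|x-y|$. The dimension forces $N\le d$. The gradient bound forces $Nx^2\lesssim\kappa^2$ and $N(x-y)^2\lesssim\kappa^2/b$. Each coordinate then reveals about $H^2(K_x,K_y)$ nats. Our theorems show that the loss can turn all of this information into overfitting, and that nonconvexity does not let it extract more.

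## 2 Other Related Work

**Low precision.** Gupta et al. (2015) used stochastic rounding to train neural networks. Shin and Park (2026) study the stability and generalization of GD and SGD with rounded parameters, mainly for convex and smooth losses. Discrete mechanisms have also been designed for differential privacy (Agarwal et al., 2018; Chen et al., 2022).

Triangular dither is classical (Gray and Stockham, 1993), and squared sines appear in the rounding scheme of Kindler et al. (2008). For these two rules, the full-batch bound in expectation also follows from the Hellinger stability argument of Mou et al. (2018). That argument does not give the first four rows of Table 1.

**Adaptive data analysis.** Gradients of a nonconvex loss are adaptively chosen statistical queries. Short transcripts and differential privacy both prevent overfitting to such queries (Dwork et al., 2015a; Bassily et al., 2016). Fingerprinting limits the best possible mechanism (Steinke and Ullman, 2015). We ask instead for the performance of each given mechanism.

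Our lower bounds use correlation tests in the style of Dwork et al. (2015b). The new step is to build such a test from an arbitrary rule. Blanc (2023) shows that subsampling protects queries with very few possible answers, a regime complementary to Theorem 7.1(b).

**Noiseless training.** Neu et al. (2021) and Clerico et al. (2025) treat exact gradient methods by using local regularity of the loss. We assume only a gradient bound.

## 3 Preliminaries

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We take $W_0=0$. Batches are subsets of $[n]$ chosen independently of $S$, and our upper bounds hold conditionally on them. The risk of a random output is averaged over the noise of the rule.

We distinguish two settings. In the *plain setting* there is one loss, and the output is $W_T$. In the *trajectory setting* the loss $f_t$ may depend on $t$, and the risk may depend on all of $Y=(Y_1,\dots,Y_T)$. Our upper bounds hold in both. They use only that $W_t$ is a function of $Y_1,\dots,Y_t$, so they also allow momentum.

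**Definition 3.1 (Rules).**

- A *grid rule* has $K_x$ supported on the integers within distance $2$ of $x$.
- A *monotone rounding* is given by a nondecreasing $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. It outputs $\operatorname{sign}(x)\big(\lfloor|x|\rfloor+\mathrm{Bernoulli}(\varphi(u))\big)$, where $u$ is the fractional part of $|x|$.
- A rule is *$\Lambda$-regular* if $\mathbb R$ splits into intervals of length at least $1/\Lambda$, on each of which $\mathrm{TV}(K_x,K_y)\le\Lambda|x-y|$. For such a rule we put $\ell=2+\ln\big(ndT(2+4\kappa\Lambda)\big)$.

All rules in Table 1 are regular, provided that the sign rule maps $0$ to $1$.

**Divergences.** The Hellinger distance $H$ is a metric and does not increase under maps. Its square is jointly convex and subadditive over products, and $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$. We use the standard comparison (cf. Birgé and Massart, 1998)

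$$
p\ln\frac pq-p+q\le\Big(2+\ln^+\frac pq\Big)(\sqrt p-\sqrt q)^2\qquad(p\ge0,\ q>0). \tag{3}
$$

To check it, take $q=1$ and $p=s^2$. The right side minus the left side vanishes at $s=1$. For $s\le1$ its derivative is $4(s-1-s\ln s)\le0$. For $s\ge1$ it is convex, with derivative zero at $1$.

**Lemma 3.2 (Two-point statistic).** Let $h=H(P_-,P_+)$. Let $\tau=(dP_+-dP_-)/(dP_++dP_-)$, in any version with $|\tau|\le1$, and let $\Delta=\int\tau\,d(P_+-P_-)$.

(a) $\Delta=\int\tau^2\,d(P_++P_-)\in[h^2,2h^2]$.

(b) Every distribution $P$ satisfies $\int\tau^2dP\le2\Delta+2H^2(P,P_-)$.

(c) Let $u_1,\dots,u_M$ be independent uniform signs, let $\mathcal E=\prod_m(1+u_m\tau(Y_m))$, and let $a>0$. If $Y$ is independent of $u$, then $\Pr[\mathcal E\ge a]\le1/a$. If $Y_m\sim P_{u_m}$ independently given $u$, then $\Pr[\mathcal E<a]\le\sqrt a\,e^{-Mh^2/16}$.

*Proof.* Part (a) follows from $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$. Part (b) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.

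In the first case of (c), $\mathbb E\mathcal E=1$. In the second case,

$$
\mathbb E(1+u_m\tau(Y_m))^{-1/2}=\int\frac{\sqrt{1+\tau}+\sqrt{1-\tau}}{2}\,d\frac{P_++P_-}{2}\le1-\frac{\Delta}{16}.
$$

Markov's inequality gives both claims. ∎

## 4 Data-Dependent PAC-Bayesian Bound

Our prior sees a random half of the sample, as in Negrea et al. (2019) and Luo et al. (2022). It may also see the other half mixed with a ghost sample, as in Catoni (2007), Steinke and Zakynthinou (2020) and Haghifam et al. (2020). The next theorem combines these known devices. Its proof is in Appendix B.

Let $Q_S$ be the law of $Y$ given $S$. Let $S'=(z'_1,\dots,z'_n)$ be an independent copy of $S$, and let $J$ be a uniformly random subset of $[n]$.

**Theorem 4.1.** Let $P_J(S,S')$ be priors that are unchanged when $z_i$ and $z_i'$ are exchanged for any $i\notin J$. Suppose that $\mathbb E_J\mathrm{KL}(Q_S\,\|\,P_J(S,S'))\le\Gamma(S)$ for all $S,S'$. Then for any $\eta,\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,

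$$
(1-\eta)\,\mathcal R(Q_S,\mathcal D)\le\mathcal R(Q_S,S)+\frac{2\big(\Gamma(S)+\ln(1/\delta)\big)}{\eta n}. \tag{4}
$$

Moreover, $\mathbb E\,\mathrm{err}_{\rm gen}\le\sqrt{8\,\mathbb E\Gamma/n}$.

**The prior process.** Given the past outputs, write $\phi_t(z)=\frac\gamma\varepsilon\nabla f_t(W_{t-1},z)$, so that $\|\phi_t(z)\|\le\kappa$. Let $X_t^J$ be the vector $\frac2b\sum_{i\in B_t\cap J}\phi_t(z_i)$ with each coordinate clipped to $[-\kappa,\kappa]$. Let

$$
v_{t,j}=\frac1b\sum_{i\in B_t}\big(\phi_{t,j}(z_i)^2+\phi_{t,j}(z_i')^2\big).
$$

Our priors draw the coordinates $Y_{t,j}$ independently, from distributions $\widetilde K_{t,j}$ that depend only on $X^J_{t,j}$ and $v_{t,j}$. They therefore have the required symmetry. By the chain rule,

$$
\mathrm{KL}(Q_S\,\|\,P_J)=\mathbb E_{Y\sim Q_S}\sum_{t,j}\mathrm{KL}\big(K_{X_{t,j}}\,\|\,\widetilde K_{t,j}\big). \tag{5}
$$

The law $Q_S$ does not depend on $J$, so we may fix $Y$ and average over $J$. Before clipping, $X_t^J-X_t=\frac1b\sum_{i\in B_t}\pm\phi_t(z_i)$ with independent uniform signs. Clipping only shrinks this difference. Hence

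$$
\mathbb E_J\|X_t-X_t^J\|^2\le\frac{\kappa^2}{b},\qquad \mathbb E_J(X_{t,j}-X_{t,j}^J)^2\le\frac{v_{t,j}}b,\qquad \mathbb E_J(X_{t,j}-X_{t,j}^J)^4\le\frac{3v_{t,j}^2}{b^2}. \tag{6}
$$

We also have $X_{t,j}^2\le v_{t,j}$ and $\sum_jv_{t,j}\le2\kappa^2$.

## 5 Rounded Gradient Descent

The discrete prior of Luo et al. reserves the same small probability for a wrong prediction in every coordinate, at the cost of a factor $\ln(dT)$. We adapt this probability to $v_{t,j}$ and to the leakage, and no logarithm remains.

**Theorem 5.1.** For every grid rule and every batch size, the conclusions of Theorem 4.1 hold with

$$
\Gamma=T\big(216\,\mathcal C_b+\kappa^2/b\big).
$$

*Proof.* If $\mathcal C_b=0$, the trajectory is independent of $S$ and the claim is immediate. Otherwise fix $t,j$ and abbreviate $x=X_{t,j}$, $y=X_{t,j}^J$ and $v=v_{t,j}$. Put

$$
\omega=\mathcal C_b\Big(\frac1d+\frac v{\kappa^2}\Big),\qquad g^2=\frac{b(x-y)^2}{v},
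$$

with $g=0$ if $v=0$. By (2) and $x^2\le v$,

$$
h^2:=H^2(K_x,K_y)\le\omega(1+g^2).
$$

Let $\pi(k)=\frac13\,2^{-|k-\lfloor y\rfloor|}$ for $k\in\mathbb Z$. Set $p=K_x$ and $q=K_y+\omega\pi$, and use the prior $\widetilde K=q/(1+\omega)$. Since $\ln(1+\omega)\le\omega=\sum_k(q_k-p_k)$, inequality (3) gives

$$
\mathrm{KL}(p\,\|\,\widetilde K)\le\sum_k\Big(2+\ln^+\frac{p_k}{q_k}\Big)(\sqrt{p_k}-\sqrt{q_k})^2.
$$

The squared differences sum to at most $2h^2+2\omega\le4\omega(1+g^2)$. Over the indices with $p_k>q_k$, they sum to at most $1$.

If $p_k>0$, then $|k-\lfloor y\rfloor|\le|x-y|+3$. Also $p_k\le2K_y(k)+2h^2$. Therefore

$$
\frac{p_k}{q_k}\le2+\frac{2(1+g^2)}{\pi(k)}\le50(1+g^2)\,2^{|x-y|},
$$

and so $\ln^+(p_k/q_k)\le5+g^2+(x-y)^2$. It follows that

$$
\mathrm{KL}(p\,\|\,\widetilde K)\le4\omega(1+g^2)(7+g^2)+(x-y)^2.
$$

By (6), $\mathbb E_Jg^2\le1$ and $\mathbb E_Jg^4\le3$, so the first term has mean at most $72\omega$. The values of $\omega$ sum over $j$ to at most $3\mathcal C_b$. The second terms have total mean at most $\kappa^2/b$. Summing over $t$ in (5) completes the proof. ∎

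The matching lower bound holds in the plain setting and needs no continuity of $\varphi$. It is proved in Appendix C.

**Theorem 5.2.** Let $K$ be a monotone rounding. Suppose that $b=n$, $d\ge n\ge2$, $\kappa\ge8$ and $T\mathcal C_n\ge1$. There are a distribution, a bounded $C^\infty$ loss with $\|\nabla f\|\le L$, and a risk such that

$$
\mathbb E\,\mathrm{err}_{\rm gen}(W_T)\gtrsim\min\Big\{1,\sqrt{T\mathcal C_n/n}\Big\}.
$$

The risk can be taken to be an affine rescaling of the loss.

**Corollary 5.3.** Under the assumptions of Theorem 5.2, the worst-case expected generalization error of $W_T$ is $\asymp\min\{1,\sqrt{T\mathcal C_n/n}\}$.

*Proof.* The pair $(0,1)$ in (2) gives $\mathcal C_n\ge\min\{d,\kappa^2/n\}$. If $\mathcal C_n\ge d\ge n$, the upper bound is trivial. Otherwise $\kappa^2/n\le\mathcal C_n$, and Theorem 5.1 gives it. The lower bound is Theorem 5.2. ∎

## 6 General Noise

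We now allow arbitrary output distributions. Some regularity is necessary: exact GD has leakage $2d$, yet one real coordinate can encode the sample. The proofs for this section are in Appendix D.

**Theorem 6.1.** For every $\Lambda$-regular rule and every batch size, the conclusions of Theorem 4.1 hold with $\Gamma(S)=\ell\,(2\mathcal H(S)+4)$, where

$$
\mathcal H(S)=\mathbb E_{Y\sim Q_S}\,\mathbb E_J\sum_{t,j}H^2\big(K_{X_{t,j}},K_{X_{t,j}^J}\big)\ \le\ 3T\mathcal C_b.
$$

The quantity $\mathcal H(S)$ depends only on the training gradients along the trajectory. For Gaussian noise and sine rounding, it is controlled by the squared Euclidean norm of the gradient difference $X_t-X_t^J$. For stochastic rounding, it is controlled by the $\ell_1$ norm. For deterministic rules, it is twice the expected number of coordinates in which the two gradients round differently.

**Theorem 6.2.** Let $K$ be $\Lambda$-regular, let $b=n$, and suppose that $T\mathcal C_n\ge\ell^3$. In the trajectory setting, there are a distribution, linear losses with $\|\nabla f_t\|\le2L$, and a risk such that

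$$
\mathbb E\,\mathrm{err}_{\rm gen}\gtrsim\min\Big\{1,\frac1\ell\sqrt{T\mathcal C_n/n}\Big\}.
$$

The difficulty is that (2) compares two exact inputs, whereas a sample mean is spread over many inputs. Averaging over them could erase the difference between $K_x$ and $K_y$. The next lemma shows that it cannot do so at every location and scale.

**Lemma 6.3.** Let $K$ be $\Lambda$-regular and let $T\mathcal C_b\ge1$. Let $\Sigma$ be a sum of $b-1$ independent uniform signs. There are $a\in\mathbb R$, $s>0$ and an integer $1\le N'\le d$ such that the mixtures $P_\pm=\mathbb E\,K_{a\pm s+s\Sigma}$ satisfy

$$
N'(|a|+bs)^2\le4\kappa^2\qquad\text{and}\qquad N'H^2(P_-,P_+)\gtrsim\frac{\mathcal C_b}{b\,\ell^2}.
$$

## 7 Stochastic Gradient Descent

Samples that no batch contains contribute nothing to the expected generalization error. Together with Theorem 6.1, this gives, for every regular rule and every schedule,

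$$
\mathbb E\,\mathrm{err}_{\rm gen}\lesssim\min\Big\{\frac{Tb}{n},\ \sqrt{\frac{\ell\,(T\mathcal C_b+1)}{n}}\Big\}.
$$

The next theorem, proved in Appendix E, provides converses.

**Theorem 7.1.** Let $K$ be $\Lambda$-regular and let $C$ be a large enough universal constant. Assume one of the following.

(a) The batches cycle through a partition of $[n]$ into blocks of size $b$, and $\lfloor Tb/n\rfloor\,\mathcal C_b\ge C\ell^3b$.

(b) The batches are independent uniform subsets of size $b$, $\mathcal C_{b^2}\ge C\ell$, and $T\ge Cn\max\{1/b,\ \ell/\mathcal C_{b^2}\}$. Here $\mathcal C_{b^2}$ is (2) with $b^2$ in place of $b$.

Then, in the trajectory setting, there are a distribution, linear losses with $\|\nabla f_t\|\le2L$, and a $0/1$ risk with $\mathbb E\,\mathrm{err}_{\rm gen}\ge1/2$.

For every deterministic rule, $\mathcal C_{b^2}\asymp\mathcal C_b$ (Appendix A). The same holds for the third row of Table 1. So for these rules, once the leakage exceeds a logarithm, the noise from sampling batches gives no further worst-case protection.

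## 8 Conclusion

The leakage (2) determines the worst-case generalization error of gradient descent with coordinatewise noise or rounding. Whether the noise is discrete is not what matters. Sine rounding matches Gaussian noise, while continuous uniform noise leaks as much as stochastic rounding.

Our bounds leave a gap for ideal stochastic rounding with small random batches. They do not cover rules that couple coordinates or keep a hidden state, such as error feedback. They also say nothing about exact GD on smooth losses.

## References

- N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, and B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
- A. Banerjee, T. Chen, X. Li, and Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. ICML, 2022.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
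- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli, 1998.
- G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- W.-N. Chen, A. Özgür, and P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. ICML, 2022.
- E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015a.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015b.
- R. Gray and T. Stockham. Dithered quantizers. IEEE Trans. Inform. Theory, 1993.
- S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. ICML, 2015.
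- M. Haghifam, J. Negrea, A. Khisti, D. Roy, and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. NeurIPS, 2020.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. ICLR, 2020.
- X. Luo, Luo Bei, and J. Li. Generalization bounds for gradient methods via discrete and continuous prior. NeurIPS, 2022. arXiv:2205.13799.
- W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. COLT, 2018.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS, 2019.
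- G. Neu, G. K. Dziugaite, M. Haghifam, and D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.
- A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.
- J. Shin and S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.
- T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
- H. Wang, R. Gao, and F. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. JMLR, 2023.

## A Leakage of Specific Rules

Assume that $8\le\kappa\le\sqrt d$. Write $\rho=|x-y|$ and $h=H(K_x,K_y)$.

**Sign.** Every rule has $\mathcal C_b\le2d$. Pairs that approach $0$ from opposite sides attain this bound in the limit.

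**Floor and stochastic rounding with $r$ bits.** Here $\varphi(u)=2^{-r}\lfloor2^ru\rfloor$, and $r=0$ is the floor. We have $h^2\le2(\rho+2^{-r})$. If $h\ne0$, then $\max\{|x|,|y|\}\ge2^{-r}$, so $s^2:=x^2+\rho^2\ge4^{-r}/2$. Thus $h^2\le5s$ and $N_bh^2\le5\kappa^2/s\lesssim2^r\kappa^2$. Letting $x\uparrow y=2^{-r}$ gives the matching lower bound when $4^r\kappa^2\le d$.

**Round-to-nearest.** If $h\neq0$, then $x^2+\rho^2\ge1/8$, so $\mathcal C_b\le16\kappa^2$. Pairs that approach $1/2$ from opposite sides give $\mathcal C_b\gtrsim\kappa^2$.

**Stochastic rounding and uniform noise on $[-\frac12,\frac12]$.** Here $h^2\le2\rho$, so

$$
N_bh^2\le\frac{2\rho}{1/d+b\rho^2/\kappa^2}\le\kappa\sqrt{d/b}.
$$

The pair $(0,\kappa/\sqrt{bd})$ has $h^2\ge\rho$ and attains at least half of this bound.

**Rules with $h\lesssim\rho$.** These have $\mathcal C_b\lesssim\kappa^2/b$. They include the following.

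- Sine rounding. The curve $x\mapsto\sqrt{K_x}$ in $\ell_2(\mathbb Z)$ has speed $\pi/2$.
- Triangular dither, which rounds $x+U_1+U_2$ to the nearest integer, where $U_1,U_2$ are independent and uniform on $[-\frac12,\frac12]$. For $|x|\le\frac12$, the outputs $-1,0,1$ have probabilities $\frac12(\frac12-x)^2$, $\frac34-x^2$ and $\frac12(\frac12+x)^2$. The mean is $x$, and the squared speed is at most $3/2$.
- Additive noise with Fisher information $I<\infty$. Here $h^2\le I\rho^2/4$.

For each of these rules in Table 1, the pair $(0,1)$ gives $\mathcal C_b\gtrsim\kappa^2/b$.

**Optimality of Gaussian noise.** Suppose that $\mathbb E_{Y\sim K_x}(Y-x)^2\le1$ for all $x$. Chebyshev's inequality gives $\mathrm{TV}(K_0,K_4)\ge1/2$. Hence $\mathcal C_b\gtrsim\kappa^2/b$.

**Deterministic rules.** If $K_x\ne K_y$, bisection finds arbitrarily close points $x',y'$ between $x$ and $y$ with different outputs. Since $x'^2\le2x^2+2\rho^2$, we get $\mathcal C_{b'}\ge\mathcal C_b/2$ for all $b,b'\ge1$.

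## B Omitted Proofs in Section 4

*Proof of Theorem 4.1.* The function $\ln(2-e^{-\eta})$ vanishes at $0$, has slope $1$ there, and has second derivative at least $-2$ for $\eta\ge0$. Hence $e^{\lambda}+e^{-\eta}\le2$ for $\lambda=\eta-\eta^2$. It follows that

$$
\tfrac12\big(e^{\lambda\alpha-\eta\beta}+e^{\lambda\beta-\eta\alpha}\big)\le1\qquad\text{for all }\alpha,\beta\in[0,1],
$$

because the left side is convex and the inequality holds at the four corners.

Let $Z_J(Y)=\sum_{i\notin J}\big(\lambda\mathcal R(Y,z_i')-\eta\mathcal R(Y,z_i)\big)$. Fix $J$, and exchange each pair $z_i,z_i'$ with $i\notin J$ independently with probability $1/2$. This preserves both $P_J$ and the law of $(S,S')$. Therefore $\mathbb E_{S,S'}\mathbb E_{Y\sim P_J}e^{Z_J}\le1$.

By the Donsker–Varadhan inequality,

$$
\mathbb E_{S,S',J}\exp\big(\mathbb E_{Q_S}Z_J-\mathrm{KL}(Q_S\,\|\,P_J)\big)\le1.
$$

Jensen's inequality in $J$ and $S'$ now gives

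$$
\mathbb E_S\exp\Big(\frac{\eta n}{2}\big[(1-\eta)\mathcal R(Q_S,\mathcal D)-\mathcal R(Q_S,S)\big]-\Gamma(S)\Big)\le1.
$$

Markov's inequality yields (4). Jensen's inequality in $S$ yields $\mathbb E\,\mathrm{err}_{\rm gen}\le\eta+2\,\mathbb E\Gamma/(\eta n)$, and we optimize over $\eta$. If the minimizer is at least $1$, the claimed bound is trivial. ∎

## C Omitted Proofs in Section 5

**Lemma C.1 (A good pair).** If $\mathcal C_b>0$, there are $x\neq y$ in $[-\kappa,\kappa]$ with

$$
\sqrt b\,|x-y|\le\kappa/16\qquad\text{and}\qquad N_b(x,y)H^2(K_x,K_y)\gtrsim\mathcal C_b.
$$

For a monotone rounding with $\kappa\ge8$, we may also require $0\le x<y\le1$.

*Proof.* Start with a pair that attains half the supremum in (2).

For a monotone rounding, we first move the pair into $[0,1]$. If $|x-y|\ge1$, replace it by $(0,1)$, which decreases neither $N_b$ nor $H$. Otherwise, cut the segment at its interior integer, if it has one, and keep the piece with the larger Hellinger distance. This at worst halves $H$. Reflect the piece if it is negative, and translate it by an integer into $[0,1]$. These moves preserve $H$. The new left endpoint is at most $|x|+|x-y|$, so $N_b$ falls by at most a factor of $3$.

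Now, for any rule, let $k=\lceil16\sqrt b\,|x-y|/\kappa\rceil$. If $k=1$, we are done. Otherwise $N_b(x,y)\le1024/k^2$. Cut the segment into $k$ equal pieces. By the triangle inequality, one piece retains at least a $1/k^2$ fraction of $H^2$. That piece has $N_b\ge1/3$. ∎

For the pair given by this lemma, we write

$$
\rho=|x-y|,\qquad h=H(K_x,K_y),\qquad N=N_b(x,y),\qquad N'=\max\{1,\lfloor N/100\rfloor\}.
$$

Then $N'h^2\gtrsim\mathcal C_b$, $N\le d$ and $x^2+b\rho^2\le\kappa^2/N$.

**Lemma C.2 (From correlation to overfitting).** Let $\mathcal D$ be uniform on $\{\pm1\}^M$, and let $G_m=n^{-1/2}\sum_iz_{i,m}$. Suppose that the output determines numbers $A_1,\dots,A_M\in[-1,1]$. Suppose that they are independent given $S$, and that each $A_m$ is drawn from a common kernel applied to $G_m$. If $\mathbb E[A_mG_m]=\mu>0$ and $\mathbb EA_m^2\le V$, then some risk satisfies

$$
\mathbb E\,\mathrm{err}_{\rm gen}\ge\frac1{16}\min\Big\{1,\frac{M\mu}{\sqrt{n(1+MV)}}\Big\}.
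$$

*Proof.* Let $\lambda=\min\{(2+2MV)^{-1/2},\ \sqrt n/(2M\mu)\}$ and $\theta_m=\arcsin(\lambda A_m)$. Define the risk at $z$ to be

$$
\frac12-\frac12\sin\Big(\sum_m\theta_mz_m\Big).
$$

By symmetry, the population risk is $1/2$. The pairs $(z_{1,m},A_m)$ are i.i.d., and $\mathbb E[z_{1,m}A_m]=\mu/\sqrt n$. Hence $\mathbb E\,\mathrm{err}_{\rm gen}=\frac12\operatorname{Im}\xi^M$, where

$$
\xi=\mathbb Ee^{\mathrm i\theta_mz_{1,m}}=\mathbb E\sqrt{1-\lambda^2A_m^2}+\mathrm is,\qquad s=\lambda\mu/\sqrt n.
$$

We have $|\xi|\le1$ and $\operatorname{Re}\xi\ge1-\lambda^2V\ge1-\frac1{2M}$. Thus $|\xi|^M\ge1/2$ and $s\le\arg\xi\le2s$. Since $2Ms\le1$, it follows that $\frac12\operatorname{Im}\xi^M\ge Ms/8$. This implies the claim. ∎

*Proof of Theorem 5.2.* Take $0\le x<y\le1$ from Lemma C.1, with $b=n$. Set

$$
a=\frac{x+y}2,\qquad r=\min\{T,\lceil h^{-2}\rceil\},\qquad M=\min\{N'\lfloor T/r\rfloor,\ d-1\}.
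$$

Note that $rh^2\le3$.

If $M=N'\lfloor T/r\rfloor$, then $Mrh^2\gtrsim T\mathcal C_n$. Otherwise $\lfloor T/r\rfloor\ge2$, because $N'\le d-1$. In that case $rh^2\ge1$, and so $Mrh^2\ge d-1\ge n/2$. In both cases,

$$
Mrh^2\gtrsim\min\{T\mathcal C_n,n\}\ge1. \tag{7}
$$

*The loss.* Let $\mathcal D$ be uniform on $\{\pm1\}^M$. Split the first $M$ coordinates into consecutive groups of size $N'$, the last possibly smaller. Group $k$ is *active* during steps $(k-1)r+1,\dots,kr$.

For $t\in[T]$, define $\phi_t(z)\in\mathbb R^d$ as follows. Each active coordinate $m$ equals $a+\rho\sqrt n\,z_m$, coordinate $d$ equals $-1$, and all other coordinates vanish. For $t\notin[T]$, set $\phi_t=0$.

We have both $a+\rho\sqrt n\le1+\kappa/16\le\kappa/5$ and $(a+\rho\sqrt n)^2\le4\kappa^2/N$. Therefore $\|\phi_t(z)\|^2\le1+\kappa^2/25\le\kappa^2/16$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[0.4,\infty)$, and has $|\chi'|\le4$. Define

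$$
f(w,z)=\frac\varepsilon\gamma\sum_{k\in\mathbb Z^d}\chi\big(\|w/\varepsilon-k\|\big)\,\big\langle\phi_{k_d+1}(z),\,w-\varepsilon k\big\rangle.
$$

The terms have disjoint supports, and $\|\nabla f\|\le3L/4$. At the grid point $\varepsilon k$, the scaled gradient is $\phi_{k_d+1}(z)$.

The rule fixes integers. Hence $W_{t,d}=\varepsilon t$, step $t$ uses $\phi_t$, and inactive coordinates do not move. For $m\le M$, the value $-W_{T,m}/\varepsilon$ is therefore a sum of $r$ independent draws from $K_{a+\rho G_m}$. These sums are independent given $S$.

*The statistic.* Let $P^u$ be the law of a sum of $r$ independent draws from $K_u$. It is stochastically increasing in $u$.

Apply Lemma 3.2 to the binomial laws $P_-=P^x$ and $P_+=P^y$. Their likelihood ratio is monotone, so $\tau$ has a nondecreasing version $\mathbb Z\to[-1,1]$. Also

$$
H^2(P^x,P^y)=2-2(1-h^2/2)^r\asymp rh^2,
$$

so $\Delta\asymp rh^2$. Put $A_m=\tau(-W_{T,m}/\varepsilon)$.

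*The correlation.* The function $\psi(u)=\int\tau\,dP^u$ is nondecreasing, and $\psi(y)-\psi(x)=\Delta$. Write $G=G_m$. By the symmetry of $G$,

$$
\mu=\mathbb E\Big[\big(\psi(a+\rho G)-\psi(a-\rho G)\big)G\,\mathbf 1_{G>0}\Big]\ge\Delta\,\mathbb E\big[G\,\mathbf 1_{G\ge1/2}\big]\ge\frac\Delta2\Big(\mathbb E|G|-\frac12\Big).
$$

Since $\mathbb EG^2=1$ and $\mathbb EG^4\le3$, Hölder's inequality gives $\mathbb E|G|\ge3^{-1/2}$. Thus $\mu\gtrsim rh^2$.

*The second moment.* The input $u=a+\rho G$ lies in $[-\kappa,\kappa]$, and $\mathbb E(u-x)^2=\frac54\rho^2$. So (2) gives

$$
\mathbb EH^2(K_x,K_u)\le\frac{5\,\mathcal C_n}{4N}\lesssim h^2.
$$

By Lemma 3.2(b) and subadditivity, $\mathbb EA_m^2\le2\Delta+2r\,\mathbb EH^2(K_x,K_u)\lesssim rh^2$. Lemma C.2 and (7) now give the claimed bound for some risk $\mathcal R$.

*Using the loss as the risk.* Add $\frac{\varepsilon L}{16}\sum_k\chi(\|w/\varepsilon-k\|)\,\mathcal R(\varepsilon k,z)$ to $f$. The gradients on the grid do not change, and now $\|\nabla f\|\le L$ and $|f|\le\varepsilon L/2$. On the grid, the risk $\frac12+f/(\varepsilon L)$ equals $\frac12+\mathcal R/16$. It therefore satisfies the same bound. ∎

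## D Omitted Proofs in Section 6

*Proof of Theorem 6.1.* We first construct a dominating measure. For $x_1<\dots<x_k$ in $[-\kappa,\kappa]$, the smallest measure that dominates every $K_{x_i}$ has mass at most

$$
1+\sum_i\mathrm{TV}(K_{x_i},K_{x_{i+1}})\le2+4\kappa\Lambda=:A.
$$

Indeed, consecutive pairs within one interval of regularity contribute at most $2\kappa\Lambda$ in total, and there are at most $2\kappa\Lambda+1$ other pairs.

Take increasing finite sets whose union is dense in $[-\kappa,\kappa]$ and contains $\pm\kappa$. By continuity on each interval, the increasing limit of these measures dominates every $K_x$ with $|x|\le\kappa$. Hence there is a probability measure $\nu$ with $K_x\le A\nu$ for all such $x$.

Write $x=X_{t,j}$ and $y=X^J_{t,j}$. Use the prior $\widetilde K=(1-\omega)K_y+\omega\nu$, where $\omega=1/(dT)$. Then $dK_x/d\widetilde K\le AdT$ and $H^2(K_y,\widetilde K)\le2\omega$. By (3),

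$$
\mathrm{KL}(K_x\,\|\,\widetilde K)\le\ell\,H^2(K_x,\widetilde K)\le\ell\big(2H^2(K_x,K_y)+4\omega\big).
$$

Summing in (5) gives the stated $\Gamma$. Finally, (2) and (6) give

$$
\mathbb E_J\sum_jH^2\big(K_{X_{t,j}},K_{X^J_{t,j}}\big)\le\mathcal C_b\Big(1+\frac{\|X_t\|^2+b\,\mathbb E_J\|X_t-X_t^J\|^2}{\kappa^2}\Big)\le3\,\mathcal C_b.
$$

This proves $\mathcal H(S)\le3T\mathcal C_b$. ∎

*Proof of Lemma 6.3.* Take $x,y,\rho,h,N,N'$ from Lemma C.1. Since $T\mathcal C_b\ge1$ and $N\le d$, we have $h^2\gtrsim1/(dT)$. We connect $K_x$ to $K_y$ by a short chain of mixtures.

*Endpoints.* Let $\zeta=\min\{\rho,\ h^2/(96\Lambda)\}$. Choose $x'=x\pm2\zeta$ so that $[x'-\zeta,x'+\zeta]$ lies in the interval of regularity containing $x$. Every mixture of the $K_u$ with $|u-x'|\le\zeta$ is within Hellinger distance $\sqrt{6\Lambda\zeta}\le h/4$ of $K_x$. Choose $y'$ in the same way. Then $0<|x'-y'|\le5\rho$.

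*Scales.* Let $q=\lceil\sqrt b\rceil$ and $s_k=2^{-k}|x'-y'|/(2q)$, so that $bs_0\le\frac52\rho\sqrt b$. Let $k_*\ge0$ be the least integer with $bs_{k_*}\le\zeta$. Since $bs_0/\zeta\lesssim\sqrt b+\kappa\Lambda dT$, we have $k_*+1\lesssim\ell$.

Write $\bar K_{a,s}=\mathbb EK_{a+s\Sigma}$, and define

$$
e=\sup\Big\{H(\bar K_{a-s,s},\bar K_{a+s,s}):\ 0<s\le s_0,\ |a-x|\le8\rho\sqrt b\Big\}.
$$

Suppose that $j$ is an integer, $s\le s_0$, and both $a$ and $a+2js$ are within $8\rho\sqrt b$ of $x$. The triangle inequality gives

$$
H(\bar K_{a,s},\bar K_{a+2js,s})\le|j|\,e. \tag{8}
$$

*The chain.* Let $\Sigma_0,\dots,\Sigma_{k_*}$ be independent copies of $\Sigma$. For $a\in\{x',y'\}$, put

$$
\Psi_k(a)=\mathbb E\,K_{a+\sum_{i=k}^{k_*}s_i\Sigma_i}.
$$

All centres used below are within $3\rho+2bs_0\le8\rho\sqrt b$ of $x$, so (8) applies to them.

For $k<k_*$, let $a'=a+\sum_{i>k+1}s_i\Sigma_i$. Since $s_k=2s_{k+1}$,

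$$
\Psi_{k+1}(a)=\mathbb E\,\bar K_{a',\,s_{k+1}},\qquad \Psi_k(a)=\mathbb E\,\bar K_{a'+2\Sigma_ks_{k+1},\,s_{k+1}}.
$$

By joint convexity and (8), $H^2(\Psi_k(a),\Psi_{k+1}(a))\le e^2\,\mathbb E\Sigma_k^2\le be^2$.

Similarly, $|x'-y'|=2qs_0$ gives $H(\Psi_0(x'),\Psi_0(y'))\le qe\le2\sqrt b\,e$. At the finest scale, $\Psi_{k_*}(x')$ is within $h/4$ of $K_x$, and $\Psi_{k_*}(y')$ is within $h/4$ of $K_y$. Adding the links gives

$$
h\le h/2+(2k_*+2)\sqrt b\,e.
$$

Hence $e\gtrsim h/(\ell\sqrt b)$.

Choose $(a,s)$ attaining at least $e/2$. The Hellinger bound follows from $N'h^2\gtrsim\mathcal C_b$. Moreover, $|a|+bs\le|x|+11\rho\sqrt b$. This is at most $2\kappa$, and its square is at most $122\kappa^2/N$. Thus $N'(|a|+bs)^2\le4\kappa^2$. ∎

*Proof of Theorem 6.2.* Apply Lemma 6.3 with $b=n$, and let $M=TN'$. A data point consists of independent uniform signs $z_{t,j}$ for $t\le T$ and $j\le N'$. Define

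$$
f_t(w,z)=\frac\varepsilon\gamma\sum_{j\le N'}(a+bs\,z_{t,j})\,w_j. \tag{9}
$$

The gradients have norm at most $2L$.

Fix $m=(t,j)$. Given $z_{1,m}=\pm1$, the output $Y_m$ has law $P_\pm$. With $\tau$ as in Lemma 3.2, exchangeability gives

$$
\widehat G:=\mathbb E[G_m\mid Y_m]=\sqrt n\,\mathbb E[z_{1,m}\mid Y_m]=\sqrt n\,\tau(Y_m).
$$

So $F:=\mathbb E\widehat G^2=n\Delta/2$ satisfies $F\le1$ and $MF\gtrsim T\mathcal C_n/\ell^2\ge\ell$.

Let $\theta=\sqrt{2\ln(8/F)}$. Since $M\le dT$, we have $\theta^2\lesssim\ell$. The inequalities of Jensen and Hoeffding give

$$
\mathbb E(\widehat G^2-\theta^2)_+\le\mathbb E(G_m^2-\theta^2)_+\le4e^{-\theta^2/2}=F/2.
$$

Let $A_m$ be $\widehat G/\theta$ clipped to $[-1,1]$. Then

$$
\mathbb E[A_mG_m]\ge\frac{\mathbb E\min\{\widehat G^2,\theta^2\}}{\theta}\ge\frac F{2\theta},\qquad \mathbb EA_m^2\le\frac F{\theta^2}.
$$

Lemma C.2 gives an error $\gtrsim\min\{1,\ MF/\sqrt{n(\theta^2+MF)}\}$. Since $\theta^2\lesssim MF$, this is $\gtrsim\min\{1,\sqrt{MF/n}\}$, as required. ∎

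## E Omitted Proofs in Section 7

*Proof of Theorem 7.1(a).* Use Lemma 6.3 and the losses (9). Each block is used in at least $\lfloor Tb/n\rfloor$ steps, which supply $M=N'\lfloor Tb/n\rfloor$ outputs. For each block, form the statistic $\mathcal E(z)$ of Lemma 3.2(c) from these outputs and the corresponding signs of $z$. Give $z$ risk $0$ if some block has $\mathcal E(z)\ge10n$, and risk $1$ otherwise.

A fresh point is independent of the outputs. By a union bound over the blocks, it has risk $0$ with probability at most $1/10$.

For a training point and its own block, the second case of Lemma 3.2(c) applies, with $MH^2(P_-,P_+)\gtrsim C\ell$. For large $C$, the point has risk $1$ with probability at most $1/10$. The expected generalization error is therefore at least $0.8$. ∎

*Proof of Theorem 7.1(b).* Choose $x,y$ with $Nh^2\ge\mathcal C_{b^2}/2$, where $N=N_{b^2}(x,y)$ and $h=H(K_x,K_y)$. For a large constant $C_1$, let

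$$
M=\lceil C_1\ell/h^2\rceil,\qquad g=\min\{b,\lfloor N/M\rfloor\}.
$$

If $C$ is large compared with $C_1$, then $g\ge1$ and $Tg\ge9n$. Reserve $g$ groups of $M$ coordinates. This is possible because $gM\le N\le d$.

For each step $t$, a data point contains a uniform label $c_t\in[b]$ and a uniform word $u_t\in\{\pm1\}^M$, all independent. Its scaled gradient $\phi_t(z)$ equals $x$ on every reserved coordinate. If $c_t\le g$, add $b(y-x)(1+u_{t,m})/2$ to the $m$th coordinate of group $c_t$. Then

$$
\|\phi_t(z)\|^2\le2N\big(x^2+b^2(x-y)^2\big)\le2\kappa^2.
$$

Take $f_t(w,z)=\frac\varepsilon\gamma\langle\phi_t(z),w\rangle$.

Use Lemma 3.2 with $P_-=K_x$ and $P_+=K_y$. For each step with $c_t\le g$, form $\mathcal E_t(z)$ from the word $u_t$ and the outputs of group $c_t$. Give $z$ risk $0$ if some $\mathcal E_t(z)\ge10T$, and risk $1$ otherwise. A fresh point has risk $0$ with probability at most $1/10$.

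Call a training point *isolated* at step $t$ if it belongs to $B_t$, its label is at most $g$, and no other batch member has that label. These events are independent over $t$, and each has probability

$$
\frac bn\cdot\frac gb\cdot\Big(1-\frac1b\Big)^{b-1}\ge\frac g{3n}.
$$

So the point is isolated at some step with probability at least $9/10$.

Isolation is independent of the words. At the first isolated step, the $m$th output of the point's group therefore has law $P_{u_{t,m}}$. By Lemma 3.2(c), $\mathcal E_t<10T$ with probability at most $\sqrt{10T}\,e^{-C_1\ell/16}\le1/10$.

The expected training risk is thus at most $1/5$, and the expected population risk is at least $9/10$. ∎
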